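# Two-Sample Tests for High-Dimensional Linear Regression: The Detection Boundary under Sample Imbalance and Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract:** The search for gene–environment interactions leads to the comparison of two high-dimensional regression vectors. For sparse models and samples of comparable size, Xia, Cai and Cai (2018) obtained a test with a Gumbel null limit and detection constant at most $2\sqrt2$. We show that the problem is governed by an explicit index $\Delta$, which combines the two sample sizes, two sparsity levels and the distance between the design covariances. When $\Delta\to0$, new statistics give the Gumbel limit and false discovery rate control without any sparsity of the precision matrices. The number of nonzero coefficients may exceed the smaller sample size $n_1$, and it is unrestricted if the covariances are close enough. For sparsity polynomially below $\sqrt p$, the minimax separation in the maximum norm is of order $(1+\Delta)(\log p/n_1)^{1/2}$. If, in addition, the coefficients of the larger sample are sparse enough to be estimated consistently, the sharp detection constant is $\sqrt2$ if and only if $\Delta\to0$.

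**Key words and phrases:** Approachability, covariate shift, detection boundary, false discovery rate, high-dimensional linear regression, two-sample tests.

## 1. Introduction

The effect of a genetic marker often depends on an exposure or a treatment. With a binary exposure, such interactions are the coordinates at which two regression vectors differ. The exposed group can be much smaller than the reference group: the smoking study in Xia, Cai and Cai (2018) compares 46 subjects with 417. The markers may also be similarly distributed in the two groups, as they are in a randomized trial. This paper determines how these two features affect the detection of interactions.

We observe two independent samples, each i.i.d., from
$$Y_{l,d}=\mu_d+X_{l,d}^\top\beta_d+\epsilon_{l,d},\qquad l=1,\dots,n_d,\quad d=1,2,\tag{1.1}$$
labeled so that $n_1\le n_2$. Put $\delta=\beta_1-\beta_2\in\mathbb R^p$, $\Sigma_d=\mathrm{Cov}(X_{l,d})$ and $\Omega_d=\Sigma_d^{-1}$. The global hypothesis is $H_0:\delta=0$. The individual hypotheses are $H_{0,i}:\delta_i=0$, $1\le i\le p$.

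Xia, Cai and Cai (2018) proved a Gumbel limit for a maximum-type statistic, rate optimality of its power, and control of the false discovery rate (FDR). They assume $n_1\asymp n_2\asymp n$ and $\log p=o(n^{1/5})$. At the usual Lasso rates, their conditions (2.4)–(2.5) require sparsity $o(n^{1/3}/\log p)$, both of the $\beta_d$ and of $p$ inverse regressions determined by the $\Omega_d$.

Other work relaxes these requirements in different ways. For one sample, Javanmard and Javadi (2019) control the FDR at sparsity $o(\sqrt n/\log^2p)$. Larger sparsity is possible with a known or sparse precision matrix (Javanmard and Montanari (2018)). For two samples, Charbonnier, Verzelen and Villers (2015) treat sparse coefficients, and Gao and Wang (2022) allow dense coefficients when $p<n_1+n_2$. Zhu and Bradic (2016) allow dense coefficients and larger $p$. Their test needs an estimate of $(\Sigma_1+\Sigma_2)^{-1}(\Sigma_1-\Sigma_2)$, and it targets $(\Omega_1+\Omega_2)^{-1}\delta$ rather than the coordinates of $\delta$. Cho, Kley and Li (2024) give simultaneous intervals for a sparse $\delta$ with dense $\beta_d$, assuming a common covariance with an approximately sparse inverse. To our knowledge, the detection boundary for unequal sample sizes and unstructured, unequal covariances has not been found.

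Let $L=\log p$ and $\lambda_d=(L/n_d)^{1/2}$, and suppose that
$$\sum_i\min\Big(\frac{|\beta_{i,2}|}{\lambda_2},1\Big)\le s,\qquad \sum_i\min\Big(\frac{|\delta_i|}{\lambda_1},1\Big)\le k,\qquad \|\Sigma_1-\Sigma_2\|\le h,\tag{1.2}$$
where $\|\cdot\|$ is the operator norm. The first two bounds hold if $\beta_2$ and $\delta$ have at most $s$ and $k$ nonzero entries. Our index is $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=\min\{k\lambda_1,\ k\lambda_2+h\sqrt k\},\qquad \Delta_2=\min\Big\{s\lambda_2,\ h\sqrt{\frac{sn_1}{n_2}},\ \frac h{\lambda_1}\Big\}.\tag{1.3}$$
The table shows what $\Delta\to0$ means in three cases.

| Setting | Difference | Reference coefficients |
|---|---|---|
| $n_1\asymp n_2\asymp n$, $h\asymp1$ | $k\ll\sqrt{n/L}$ | $s\ll\sqrt{n/L}$ |
| $n_1\le n_2$, $h\asymp1$ | $k\ll\sqrt{n_1/L}$ | $s\ll\max(\sqrt{n_2/L},\,n_2/n_1)$ |
| $n_1\le n_2$, $h=0$ | $k\ll\sqrt{n_2/L}$ | any $s\le p$ |

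One test, which does not use $s$, $k$ or $h$, covers these cases and all intermediate ones. A lower bound shows that no term of (1.3) can be improved. Two obstacles arise.

(a) A non-sparse $\Omega_d$ cannot be estimated consistently. We construct instead two well-conditioned matrices that invert the population covariances entrywise, each at the rate of its own sample, and that are about as close to each other as the covariances are.

(b) Near the threshold, the standardized statistics can have diverging biases. We show that too few coordinates are affected to change the Gumbel limit or the FDR.

Section 2 constructs the statistics. Section 3 studies the global test and its optimality, and Section 4 treats multiple testing. Section 5 contains the proofs.

## 2. Methodology

### 2.1. Notation and definitions

We write $|\cdot|_q$ for the $\ell_q$ norm, $\|\cdot\|_\infty$ for the largest absolute entry of a matrix, and $e_i$ for the coordinate vectors. Let $\|U\|_{\psi_q}=\inf\{t>0:\mathbb E\exp(|U/t|^q)\le2\}$, and $G(t)=P\{|N(0,1)|\ge t\}$ for $t\in\mathbb R$. With $\sigma_d^2=\mathrm{Var}(\epsilon_{l,d})$, set
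$$\theta_i=\frac{\sigma_1^2(\Omega_1)_{ii}}{n_1}+\frac{\sigma_2^2(\Omega_2)_{ii}}{n_2},\qquad a=\min(1,\sqrt s\lambda_2).$$
Thus $\Delta_2=\min(s\lambda_2,ha/\lambda_1)$.

The procedure uses three fixed numbers: the bound $K\ge2$ in Condition (C1) below, a training fraction $\eta\in(0,1)$, and a constant $\kappa$ that is sufficiently large in terms of $K$ and $\eta$. Generic constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these and on other quantities declared fixed.

### 2.2. Test statistics

Let $m_d=\lfloor\eta n_d/4\rfloor$. Remove $4m_d$ observations from sample $d$, pair them, and replace each pair by its difference divided by $\sqrt2$. This gives two batches of $m_d$ observations $(x,y)$. They follow (1.1) without an intercept, and $x$ has mean zero and covariance $\Sigma_d$. Write $\mathbb E_{d,j}$ for the average over batch $j$ of sample $d$. The other $N_d=n_d-4m_d$ observations form the test sample.

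**Pilot estimators.** Let $\mathcal L(S,z,\lambda)$ minimize $\frac12w^\top Sw-z^\top w+\kappa\lambda|w|_1$ subject to $|w|_2\le2K$ and $|w|_1\le3K/\lambda$. Define
$$\hat\beta_2=\mathcal L(\mathbb E_{2,1}xx^\top,\ \mathbb E_{2,1}xy,\ \lambda_2),$$
$$\hat\delta=\mathcal L\big(\mathbb E_{1,2}xx^\top,\ (\mathbb E_{1,2}-\mathbb E_{2,2})\,x(y-x^\top\hat\beta_2),\ \lambda_1\big),\qquad\hat\beta_1=\hat\beta_2+\hat\delta.$$

**Correction matrices.** Let $\mathcal K(g)$ be the set of pairs $(S_1,S_2)$ of symmetric matrices with eigenvalues in $[1/K,K]$ and $\|S_1-S_2\|\le g$. Let $\mathcal F$ consist of the $2p^2+p$ functions
$$f(A,S)=\pm(AS-I)_{ij},\qquad f(A,S)=(ASA-A)_{ii}.$$
Put $q_1=m_1/(2m_2)$ and $q_2=1$. Draw independent Bernoulli$(q_d)$ variables $\chi_{t,d}$, $1\le t\le m_2$. For each $g\in\{j/p:j=0,\dots,\lceil Kp\rceil\}$, start from $Q_{0,d,f}=0$ and perform the following steps for $t=1,\dots,m_2$.

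1. Choose the pair $(A_{t,1},A_{t,2})\in\mathcal K(K^2g)$ of least Frobenius norm such that
$$\sum_{d=1}^2\sum_{f\in\mathcal F}q_d\lambda_d\exp(\lambda_dQ_{t-1,d,f})\,f(A_{t,d},S_d)\le0\quad\text{for all }(S_1,S_2)\in\mathcal K(g).\tag{2.1}$$
Lemma 2 shows that such a pair exists.
2. If $\chi_{t,d}=1$, read the next vector $x$ of batch 1 of sample $d$ and set $Q_{t,d,f}=Q_{t-1,d,f}+f(A_{t,d},xx^\top)$. Otherwise set $Q_{t,d,f}=Q_{t-1,d,f}$.

Accept $g$ if $\max_{d,f}\lambda_dQ_{m_2,d,f}\le\kappa L$. For the smallest accepted $g$, put $\hat A_d=m_2^{-1}\sum_tA_{t,d}$. If no value is accepted, or if $\sum_t\chi_{t,1}>m_1$, put $\hat A_1=\hat A_2=I$.

**Standardization.** On the test sample, with bars denoting its averages, compute
$$\hat Z_{l,d}=\hat A_d(X_{l,d}-\bar X_d)\{Y_{l,d}-\bar Y_d-(X_{l,d}-\bar X_d)^\top\hat\beta_d\}.$$
Let $\hat z_{i,d}$ and $\hat\Gamma_{i,d}$ be the empirical mean and variance of the $i$th coordinate. Define
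$$T_i=\hat\delta_i+\hat z_{i,1}-\hat z_{i,2},\qquad\hat\tau_i^2=\frac{\hat\Gamma_{i,1}}{N_1}+\frac{\hat\Gamma_{i,2}}{N_2},\qquad W_i=\frac{T_i}{\hat\tau_i}.\tag{2.2}$$

### 2.3. Discussion

Put $u=\beta_2-\hat\beta_2$, $v=\delta-\hat\delta$ and $F_d=\hat A_d\Sigma_d-I$. Apart from a negligible centering term, the conditional bias of $T$ is
$$B=F_1v+(F_1-F_2)u.\tag{2.3}$$
The error $u$ enters only through $F_1-F_2$. Choosing the correction matrices jointly bounds this difference both entrywise and in operator norm, and the two bounds produce the minima in (1.3).

The bias correction follows Zhang and Zhang (2014) and Javanmard and Montanari (2014). The latter already avoid precision sparsity, by approximately inverting the sample covariance. Estimating the reference vector before the contrast is familiar from transfer learning (Li, Cai and Li (2022)). The objective for $\hat\delta$ adapts that of Cho, Kley and Li (2024), with a side constraint as in Loh and Wainwright (2012). Rule (2.1) applies Blackwell's (1956) approachability principle in the exponential-weights form of Lee et al. (2022). Deshpande et al. (2018) used sequentially chosen correction weights for adaptively collected data.

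Solving (2.1) is a convex–concave saddle point problem, and it is much more expensive than a Lasso fit. The results here are theoretical, and we make no claim about numerical performance.

## 3. Global Test

For a fixed $\alpha\in(0,1)$, let $M_n=\max_iW_i^2$ and
$$\Psi_\alpha=I(M_n\ge2L-\log L+q_\alpha),\qquad q_\alpha=-\log\pi-2\log\log(1-\alpha)^{-1}.$$

### 3.1. Asymptotic null distribution

Let $s,k\in\{2,\dots,p\}$ and $h\in[0,K]$ vary with the sample sizes. We use three conditions.

**(C1)** For $d=1,2$, the eigenvalues of $\Sigma_d$ lie in $[1/K,K]$, $|\beta_d|_2\le K$, and $\|w^\top(X_{l,d}-\mathbb EX_{l,d})\|_{\psi_2}\le K|w|_2$ for all $w$. The errors are centered and independent of the covariates, with $\sigma_d^2\ge1/K$ and $\|\epsilon_{l,d}\|_{\psi_2}\le K$.

**(C2)** $p\to\infty$, $L=o(n_1^{1/3})$ and $kL=o(n_1)$.

**(C3)** $\Delta\to0$. Moreover, either $k+\min(s,\sqrt{n_1})\le p^r$ for a fixed $r\in(0,1)$, or $\Delta L\to0$.

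Let $\mathcal P$ be the class of models satisfying (C1) and (1.2). Taking $s=p$ or $h=K$ removes the corresponding restriction in (1.2).

**Theorem 1.** *Under (C2) and (C3), for every $t\in\mathbb R$ and uniformly over $\mathcal P$,*
$$P\Big\{\max_{i\le p}\frac{(T_i-\delta_i)^2}{\hat\tau_i^2}-2L+\log L\le t\Big\}\to\exp(-\pi^{-1/2}e^{-t/2}).$$
*In particular, $P(\Psi_\alpha=1)\to\alpha$ uniformly over the null models in $\mathcal P$.*

**Remark 1.** The limit also holds under alternatives, so it gives simultaneous confidence intervals for $\delta$. Under $H_0$ one may take $k=2$. If also $p\ge n_1$, then (C3) reduces to $\Delta_2\to0$.

**Remark 2.** The eigenvalue, variance and tail assumptions of Xia, Cai and Cai (2018) imply (C1). In their range $s,k=o(n^{1/3}/L)$ we have $\Delta L\to0$, so (C2) and (C3) hold too. Theorem 1 needs neither comparable sample sizes, nor estimable inverse regressions, nor their bound $O(p^r)$, $r<1/4$, on the number of large coefficients.

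### 3.2. Asymptotic power

Consider the alternatives
$$\mathcal U(c)=\Big\{P\in\mathcal P:\ \max_i|\delta_i|/\theta_i^{1/2}\ge c\sqrt L\Big\}.$$
Xia, Cai and Cai (2018) use the constant $2\sqrt2$ and the larger variance $\theta_i+2\sum_d\beta_{i,d}^2/n_d$. At equal $c$, their signal condition implies ours.

**Theorem 2.** *Assume (C2).*

*(i) If $\Delta\to0$ and $sL=o(n_2)$, then $\inf_{\mathcal U(c)}P(\Psi_\alpha=1)\to1$ for every fixed $c>\{2/(1-\eta)\}^{1/2}$.*

*(ii) There are constants $C_1\ge2$ and $C_2$ such that, for any $s$ and $\Delta$, the test $I\{M_n\ge C_1^2(1+\Delta)^2L\}$ has size tending to zero over the null models in $\mathcal P$. Its power, and that of $\Psi_\alpha$, tends to one uniformly on $\mathcal U(C_2(1+\Delta))$.*

The next theorem applies to all tests, including those that know $s$, $k$ and $h$.

**Theorem 3.** *Assume (C2), and suppose that $k+\min(s,n_2/L)\le p^{r_0}$ for a fixed $r_0<1/2$. There is $c_0>0$, depending only on $K$ and $r_0$, with the following property. Fix $\varepsilon\in(0,1)$ and put*
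$$c_n=\sqrt2-\varepsilon+c_0\min(\Delta,\Delta^2).$$
*Any tests $\phi_n$ with asymptotic size at most $\alpha$ over the null models in $\mathcal P$ satisfy*
$$\limsup\ \inf_{\mathcal U(c_n)}P(\phi_n=1)\le\alpha.$$

**Corollary 1.** *Under the conditions of Theorem 3, the minimax separation in $|\delta|_\infty$ is of order $\lambda_1(1+\Delta)$. Suppose also that $sL=o(n_2)$. Then $\Delta\to0$ if and only if, for every fixed $c>\sqrt2$, some test of asymptotic level $\alpha$ has power tending to one uniformly on $\mathcal U(c)$. No such test exists for $c<\sqrt2$.*

The rate follows from Theorems 2(ii) and 3, since $\theta_i\asymp1/n_1$. If $\Delta\to0$ and $sL=o(n_2)$, then (C3) holds, and Theorems 1 and 2(i) apply with a small enough $\eta$. If $\Delta\not\to0$, apply Theorem 3 with a small $\varepsilon$ along a subsequence on which $\Delta$ is bounded away from zero.

**Remark 3.** We do not claim optimality outside the sparsity range of Theorem 3. Results that assume sparse covariance structure concern different classes of models and are not contained in ours.

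## 4. Multiple Testing with False Discovery Rate Control

### 4.1. Multiple testing procedure

Let $\mathcal H_0=\{i:\delta_i=0\}$ and $p_0=|\mathcal H_0|$. Let $R(t)$ count the indices with $|W_i|\ge t$, and let $R_0(t)$ count those among them that lie in $\mathcal H_0$. Fix integers $\ell_n\to\infty$, growing as slowly as desired. We use the rule of Benjamini and Hochberg (1995), with a fallback threshold as in Liu (2013).

1. Find the largest $\hat\jmath\in\{0,\dots,p\}$ with $R\{G^{-1}(\alpha\hat\jmath/p)\}\ge\hat\jmath$.
2. Put $\hat t=G^{-1}(\alpha\hat\jmath/p)$ if $\hat\jmath\ge\ell_n$, and $\hat t=\sqrt{2L}$ otherwise.
3. Reject the hypotheses with $|W_i|\ge\hat t$.

The false discovery proportion is $\mathrm{FDP}=R_0(\hat t)/\max\{R(\hat t),1\}$, and the FDR is its expectation.

### 4.2. Theoretical properties

**Theorem 4.** *Assume (C2), (C3) and $L=o(n_1^{1/5})$. Uniformly over $\mathcal P$, for every $\varepsilon>0$,*
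$$P(\mathrm{FDP}>\alpha p_0/p+\varepsilon)\to0,\qquad\mathrm{FDR}\le\alpha p_0/p+o(1).$$
*Suppose further that at least $2\ell_n$ indices satisfy $|\delta_i|\ge c(\theta_iL)^{1/2}$. Here $c$ is a sufficiently large constant or, when $sL=o(n_2)$, any constant above $\{2/(1-\eta)\}^{1/2}$. Then $\mathrm{FDP}-\alpha p_0/p\to0$ in probability, and $\mathrm{FDR}-\alpha p_0/p\to0$.*

Theorem 4 of Xia, Cai and Cai (2018) assumes that $p$ is polynomial in $n$ and that only $p^{o(1)}$ common coefficients are non-negligible. It also requires order $\sqrt L$ signals of standardized size $L^{1/2+\rho}$, $\rho>0$. None of these assumptions is needed here.

## 5. Proofs

### 5.1. Technical lemmas

The first lemma collects three published results.

**Lemma 1.** *(i) (Kuchibhotla and Chakrabortty (2022), Theorem 3.1.) For $t>0$, the average of $N$ i.i.d. variables with bounded $\psi_{1/2}$ norm is within $C\{(t/N)^{1/2}+t^2/N\}$ of its mean with probability at least $1-2e^{-t}$.*

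*(ii) (Loh and Wainwright (2012), supplementary Lemmas 13 and 15.) Let $\hat\Sigma$ be the empirical second moment matrix of $m$ i.i.d. centered vectors with bounded sub-Gaussian norm and covariance eigenvalues in $[1/K,K]$. If $L/m\to0$, then with probability tending to one,*
$$w^\top\hat\Sigma w\ge c|w|_2^2-C(L/m)|w|_1^2\quad\text{for all }w.$$

*(iii) (Zaitsev (1987), Theorem 1.1.) Let $S$ be a sum of independent centered vectors $\xi\in\mathbb R^j$, each satisfying*
$$|\mathbb E(w^\top\xi)^2(z^\top\xi)^{q-2}|\le\tfrac12q!\,(\omega|z|_2)^{q-2}\,\mathbb E(w^\top\xi)^2$$
*for all $w,z$ and integers $q\ge3$. Let $S'$ be centered Gaussian with the same covariance. For every Borel set $E$, with $x$-neighborhood $E^x$,*
$$P(S\in E)\le P(S'\in E^x)+C_je^{-c_jx/\omega}.$$
*The same holds with $S$ and $S'$ exchanged.*

Products of at most four sub-Gaussian variables have bounded $\psi_{1/2}$ norm. Take $t=3L$ in (i) and use (C2). Then any $O(p)$ averages of such products, each over order $n_d$ observations, are simultaneously within $O(\lambda_d)$ of their means with probability tending to one.

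**Lemma 2.** *Rule (2.1) is always feasible, and $\hat A_d$ is symmetric with eigenvalues in $[1/K,K]$. Under (C2), with probability tending to one uniformly over $\mathcal P$, for all $d$ and $i$,*
$$\|F_d\|_\infty\lesssim\lambda_d,\qquad\|F_1-F_2\|\lesssim h+p^{-1},\qquad(\hat A_d\Sigma_d\hat A_d)_{ii}\le(\Omega_d)_{ii}+C\lambda_d.$$

*Proof.* The sum in (2.1) is continuous, convex in $(A_1,A_2)$ and affine in $(S_1,S_2)$. Both domains are compact and convex. For a given $(S_1,S_2)\in\mathcal K(g)$, the pair $(S_1^{-1},S_2^{-1})$ lies in $\mathcal K(K^2g)$ and makes every $f$ vanish. The minimax theorem therefore gives feasibility. The eigenvalue bounds survive averaging.

By Chebyshev's inequality, $P(\sum_t\chi_{t,1}>m_1)\le2/m_1$. We may thus analyze the algorithm with an unlimited i.i.d. supply of vectors. Given the past, $f(A_{t,d},xx^\top)$ has bounded $\psi_1$ norm and mean $f(A_{t,d},\Sigma_d)$. Since $\lambda_d\to0$ and $q_d\lambda_d^2\le L/m_2$,
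$$\mathbb E\big[e^{\pm\lambda_d(Q_{t,d,f}-Q_{t-1,d,f})}\mid\text{past}\big]\le1\pm q_d\lambda_df(A_{t,d},\Sigma_d)+C_0L/m_2,\tag{5.1}$$
where $C_0$ depends only on $K$.

Take the smallest grid point $g\ge h$, and put $\Pi_t=\sum_{d,f}\exp(\lambda_dQ_{t,d,f})$. Since $(\Sigma_1,\Sigma_2)\in\mathcal K(g)$, (2.1) and (5.1) give
$$\mathbb E(\Pi_t\mid\text{past})\le(1+C_0L/m_2)\Pi_{t-1}.$$
Hence $\mathbb E\Pi_{m_2}\le6p^{2+C_0}$. For $\kappa\ge C_0+3$, this $g$ is accepted with probability at least $1-6/p$. On that event $\|\hat A_1-\hat A_2\|\le K^2(h+1/p)$, which proves the second bound.

For every grid point, (5.1) with the minus sign shows that
$$\exp\Big\{q_d\lambda_d\sum_{j\le t}f(A_{j,d},\Sigma_d)-\lambda_dQ_{t,d,f}-C_0Lt/m_2\Big\}$$
is a supermartingale starting at one. There are $O(p^3)$ triples $(g,d,f)$, so with probability $1-O(1/p)$ all terminal values are at most $p^4$. For the selected $g$, acceptance and convexity then give
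$$f(\hat A_d,\Sigma_d)\le\frac{(\kappa+C_0+4)L}{q_dm_2\lambda_d}\lesssim\lambda_d\qquad(f\in\mathcal F).$$
This is the first bound. It also gives $(\hat A_d\Sigma_d\hat A_d)_{ii}\le(\hat A_d)_{ii}+C\lambda_d$. Finally, $(\hat A_d-\Omega_d)\Sigma_d(\hat A_d-\Omega_d)$ is positive semidefinite, so $2(\hat A_d)_{ii}\le(\hat A_d\Sigma_d\hat A_d)_{ii}+(\Omega_d)_{ii}$. The third bound follows. ∎

**Lemma 3.** *Under (C2), with probability tending to one uniformly over $\mathcal P$,*
$$|u|_2\lesssim a,\qquad|u|_1\lesssim s\lambda_2,\qquad|v|_2^2+\lambda_1|v|_1\lesssim k\lambda_1^2+h^2a^2.$$

*Proof.* Let $w_0$ satisfy $|w_0|_2\le2K$ and $\sum_i\min(|w_{0,i}|/\lambda,1)\le m\le\lambda^{-2}$. At most $m$ of its entries exceed $\lambda$ in size, and the others have $\ell_1$ norm at most $m\lambda$. Thus $|w_0|_1\le2K\sqrt m+m\lambda\le3K/\lambda$, and $w_0$ is feasible.

Suppose that $w^\top Sw\ge c|w|_2^2-C\lambda^2|w|_1^2$ for all $w$, and that $z=Sw_0+z'+z''$ with $|z'|_\infty\le C\lambda$. The error $w=\mathcal L(S,z,\lambda)-w_0$ has $\lambda|w|_1\le6K$. Comparing objective values gives
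$$\tfrac c2|w|_2^2\le|z''|_2|w|_2+C'\lambda|w|_1+\kappa\lambda\big(2\sqrt m|w|_2-|w|_1+2m\lambda\big),$$
with $C'$ independent of $\kappa$. For $\kappa\ge2C'$ it follows that
$$|w|_2^2+\lambda|w|_1\lesssim m\lambda^2+|z''|_2^2.\tag{5.2}$$

If $s\lambda_2^2\le1$, Lemma 1 and (5.2) with $z''=0$ give the bounds on $u$. Otherwise $a=1$, $|u|_2\le3K$, and $|u|_1\le K\sqrt s+s\lambda_2+3K/\lambda_2\lesssim s\lambda_2$.

For $\hat\delta$, condition on the first batches, and recall that $|u|_2\le3K$ always. Here
$$z-S\delta=(\mathbb E_{1,2}-\mathbb E_{2,2})\,x(\epsilon+x^\top u).$$
Its mean is $z''=(\Sigma_1-\Sigma_2)u$, with $|z''|_2\lesssim ha$. Its deviation from the mean is $O(\lambda_1)$ entrywise by Lemma 1(i). Apply (5.2) with $m=k$. ∎

Except in Section 5.4, we now assume (C2) and condition on the batches and the $\chi_{t,d}$, on the event of Lemmas 2 and 3. All bounds are uniform over this event and over $\mathcal P$. The conditional limits therefore imply the stated unconditional ones.

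**Lemma 4.** *The vector (2.3) satisfies $|B|_\infty\lesssim\lambda_1(\Delta+p^{-1/2})$ and $|B|_2\lesssim\sqrt k\lambda_1+ha$.*

*Proof.* We have $|u|_2+|v|_2\lesssim\sqrt p\lambda_1$. Hence the term $p^{-1}$ in Lemma 2 contributes $O(\lambda_1p^{-1/2})$ to each bound below, and we omit it. The $\ell_2$ bound follows from $\|F_1\|\lesssim1$. Next,
$$|(F_1-F_2)u|_\infty\lesssim\min(\lambda_1|u|_1,h|u|_2)\lesssim\lambda_1\Delta_2.$$
Also $h^2a^2\lesssim\min(ha,s\lambda_2^2)\le\lambda_1\Delta_2$.

If $h\ge\sqrt k\lambda_1$, then $\Delta_1=k\lambda_1$, and $|F_1v|_\infty\lesssim\lambda_1|v|_1\lesssim\lambda_1\Delta$. If $h<\sqrt k\lambda_1$, then $k\lambda_2+h\sqrt k\le2\Delta_1$, $|v|_2\lesssim\sqrt k\lambda_1$ and $|v|_1\lesssim k\lambda_1$. In that case
$$|F_1v|_\infty\le|(F_1-F_2)v|_2+|F_2v|_\infty\lesssim\lambda_1(h\sqrt k+k\lambda_2)\lesssim\lambda_1\Delta_1.\qquad∎$$

On the test sample, put $x_{l,d}=X_{l,d}-\mathbb EX_{l,d}$, $u_1=u+v$, $u_2=u$, and
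$$Z_{l,d}=\hat A_dx_{l,d}(\epsilon_{l,d}+x_{l,d}^\top u_d).$$
Then $\|w^\top Z_{l,d}\|_{\psi_1}\lesssim|w|_2$ and $\hat\delta+\mathbb EZ_{l,1}-\mathbb EZ_{l,2}=\delta+B$. The covariance of $Z_{l,d}$ is
$$\Gamma_d=\sigma_d^2\hat A_d\Sigma_d\hat A_d+\mathrm{Cov}(\hat A_dx_{l,d}x_{l,d}^\top u_d),$$
which has eigenvalues in $[c,C]$. Let $\tau_i^2=\sum_d(\Gamma_d)_{ii}/N_d$. By Lemmas 2 and 3,
$$\tau_i^2\asymp\frac1{n_1},\qquad\tau_i^2\le\frac{\theta_i}{1-\eta}\{1+C(\lambda_1+k\lambda_1^2+a^2)\}.\tag{5.3}$$
Let $V_i$ be the $i$th coordinate of $\bar Z_1-\bar Z_2$, centered and divided by $\tau_i$. The $V_i$ have unit variance, and their correlation matrix $(\rho_{ij})$ has eigenvalues in $[c,C]$.

Call $i\ne j$ *neighbors* if $|\rho_{ij}|>L^{-3}$. The upper eigenvalue bound shows that each index has $O(L^6)$ neighbors. The lower bound shows that $|\rho_{ij}|\le\bar\rho$ for $i\ne j$, with a constant $\bar\rho\in(0,1)$. Put $\gamma=\{2/(1+\bar\rho)\}^{1/2}\in(1,2)$ and $\nu_n=L^{3/2}n_1^{-1/2}+L^{-2}$.

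**Lemma 5.** *Fix $j\ge1$. Let $J$ be a set of $j$ indices whose neighbor graph has $l$ connected components. Uniformly in $J$ and $0\le t\le2\sqrt L$,*
$$P\big(\min_{i\in J}|V_i|\ge t\big)=\begin{cases}\{1+O(\nu_n)\}G(t)^j,&l=j,\\ O\{G(t)^{l-1+\gamma}\},&l<j.\end{cases}$$

*Proof.* The normal hazard rate at $t\ge0$ is at most $1+t$, and $G$ is log-concave with $G(0)=1$. Hence, for $t\ge0$ and real $x$,
$$|\log G(t+x)-\log G(t)|\le(1+t+|x|)|x|,\qquad G(\gamma t)\le G(t)^\gamma.\tag{5.4}$$
Let $\xi$ be a summand of $(V_i)_{i\in J}$ from sample $d$. Both the $\psi_1$ norm and the standard deviation of $w^\top\xi$ are of order $|w|_2\sqrt{n_1}/N_d$. By Hölder's inequality, Lemma 1(iii) applies with $\omega=Cn_1^{-1/2}$. We may therefore replace $V$ by a Gaussian vector $V'$, at the cost of shifting $t$ by $O(Ln_1^{-1/2})$ and adding an error $O(p^{-3j-1})$. By (5.4) and $G(t)\ge p^{-3}$, these changes are within the stated errors.

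Suppose a Gaussian vector of fixed dimension has unit variances and correlations $O(L^{-3})$. Its density lies between $1+O(L^{-3})$ multiples of the densities of $N(0,(1\pm CL^{-3})I)$. At thresholds $O(\sqrt L)$, its joint exceedance probability is thus $1+O(L^{-2})$ times the product of the marginal ones. This proves the case $l=j$.

If $l<j$, select two indices $i,i'$ from one component and one index from each other component. If $|V'_i|,|V'_{i'}|\ge t$, then one of $V'_i\pm V'_{i'}$, after standardization, is at least $\gamma t$ in size. That variable and the other $l-1$ selected variables have correlations $O(L^{-3})$. The probability is therefore $O\{G(\gamma t)G(t)^{l-1}\}$, and (5.4) finishes the proof. ∎

Write $W_i^\circ=(T_i-\delta_i)/\hat\tau_i$ and $b_i=B_i/\tau_i$. By Lemma 4, $|b|_\infty\lesssim(\Delta+p^{-1/2})\sqrt L$.

**Lemma 6.** *With probability tending to one, simultaneously in $i$,*
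$$|V_i|\le\sqrt{2L},\qquad\hat\tau_i/\tau_i=1+O(\lambda_1),\qquad W_i^\circ=V_i+b_i+O\{(1+\Delta)\lambda_1\sqrt L\}.$$
*Under (C3), there is a set $D$, determined by the conditioning, with $|D|\lesssim L^3p^r$ for a fixed $r\in(0,1)$, such that on the same event*
$$\max_{i\notin D}|W_i^\circ-V_i|=o(L^{-1/2}),\qquad\max_i|W_i^\circ-V_i|=o(\sqrt L).\tag{5.5}$$

*Proof.* The first claim follows from Lemma 5 and $pG(\sqrt{2L})\to0$.

Fix $i$ and $d$, and put $U_l=(\hat A_dx_{l,d})_i$ and $U_l'=\epsilon_{l,d}+x_{l,d}^\top u_d$. The $i$th coordinates of $Z_{l,d}$ and $\hat Z_{l,d}$ are $U_lU_l'$ and $(U_l-\bar U)(U'_l-\bar U')$. By Lemma 1(i), simultaneously in $i$ and $d$, the means $\bar U,\bar U'$ are $O(\lambda_1)$, the empirical second moments of $U_l,U'_l$ are bounded, and the empirical variance of $U_lU_l'$ is $(\Gamma_d)_{ii}+O(\lambda_1)$.

Centering changes the mean of the product by $\bar U\bar U'=O(\lambda_1^2)$. It changes the empirical standard deviation by $O(\lambda_1)$, since that is a seminorm. Thus $\hat\tau_i/\tau_i=1+O(\lambda_1)$ and $T_i-\delta_i=\tau_i(V_i+b_i)+O(\lambda_1^2)$. This gives the expansion.

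By (C2), $\lambda_1\sqrt L=o(L^{-1/2})$. If $\Delta L\to0$, take $D=\emptyset$. Otherwise take $D=\{i:|b_i|>1/L\}$. In both cases (5.5) holds, and it remains to bound $|D|$ in the second.

We always have $(ha/\lambda_1)^2\le K^2s$. Once $\Delta_2\le1$, either $ha/\lambda_1\le1$, or $s\lambda_2\le1$ and hence $(a/\lambda_1)^2\le\lambda_2/\lambda_1^2\le\sqrt{n_1}$. Lemma 4 now gives
$$|D|\le L^2|b|_2^2\lesssim L^3\{k+\min(s,\sqrt{n_1})\}\le L^3p^r.\qquad∎$$

### 5.2. Proof of Theorem 1

We first find the limit for $V$ by inclusion–exclusion, as in Cai, Liu and Xia (2013), and then discard $D$.

Let $y=(2L-\log L+t)^{1/2}+o(L^{-1/2})$. Then $pG(y)\to\mu:=\pi^{-1/2}e^{-t/2}$. For fixed $j$, there are $O(p^lL^{6j})$ sets of size $j$ with $l$ components. By Lemma 5,
$$\sum_{|J|=j}P\big(\min_{i\in J}|V_i|\ge y\big)=\{1+o(1)\}\frac{\mu^j}{j!}+O(L^{6j}p^{1-\gamma})\to\frac{\mu^j}{j!}.$$
The Bonferroni inequalities yield $P(\max_i|V_i|<y)\to e^{-\mu}$.

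Lemma 5 also gives
$$P\big\{\max_{i\in D}|V_i|\ge\sqrt{(1+r)L}\big\}\lesssim L^3p^{(r-1)/2}\to0.$$
By (5.5), with probability tending to one, neither $|V_i|$ nor $|W_i^\circ|$ reaches $y$ on $D$. Outside $D$ they differ by $o(L^{-1/2})$, which the definition of $y$ absorbs. ∎

### 5.3. Proof of Theorem 2

(i) Here $a\to0$ and $|b|_\infty=o(\sqrt L)$. By (5.3), there is a constant $\varepsilon'>0$ such that, on the event of Lemma 6, every index with $|\delta_i|\ge c(\theta_iL)^{1/2}$ satisfies
$$|W_i|\ge|\delta_i|/\hat\tau_i-|W_i^\circ|\ge(\sqrt2+\varepsilon')\sqrt L-|V_i|.\tag{5.6}$$
Since $V_i$ has variance one, $P(|W_i|\ge\sqrt{2L})\to1$. The threshold of $\Psi_\alpha$ is eventually below $2L$.

(ii) Lemma 6 gives $\max_i|W_i^\circ|<C_1(1+\Delta)\sqrt L$ with probability tending to one, for a large $C_1$. This proves the size claim. On the same event $\hat\tau_i^2\lesssim\theta_i$. For large $C_2$, each model in $\mathcal U(C_2(1+\Delta))$ therefore has an index with $|\delta_i|/\hat\tau_i\ge2C_1(1+\Delta)\sqrt L$, and both tests reject. ∎

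### 5.4. Proof of Theorem 3

We split the signal at one coordinate into two parts. The first is hidden by its unknown location, through a truncated second moment argument as in Ingster, Tsybakov and Verzelen (2010). The second is hidden by a sparse confounding direction, a device of Ren et al. (2015) and Cai and Guo (2017). The new point is the allocation of the confounding between the two samples.

*Step 1: the models.* Split the indices into sets $J_0$ and $J_1$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Let $i\in J_0$, and let $\xi$ be a unit vector with $m$ entries equal to $m^{-1/2}$, all in $J_1$. Put $c'=\sqrt2-\varepsilon$, $n_*=(1/n_1+1/n_2)^{-1}$, and
$$z_1=c'\sqrt{n_*L}/n_1,\qquad z_2=-c'\sqrt{n_*L}/n_2.$$
Then $z_d\to0$, $z_1-z_2=c'\sqrt{L/n_*}$ and $\sum_dn_dz_d^2=c'^2L$.

For $\rho_d,t_d\in[0,1/8]$, let $P_{i,\xi}$ be the centered Gaussian model with
$$\Sigma_d=I+\rho_d(e_i\xi^\top+\xi e_i^\top),\quad\beta_d=(z_d+\rho_dt_d)e_i-t_d\xi,\quad\sigma_d^2=1-z_d^2-t_d^2(1-\rho_d^2).$$
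It satisfies (C1) once $|z_d|\le1/8$. In sample $d$, the pair $(X_i,Y)$ has unit variances and correlation $z_d$. The block $X_{J_1}$ is standard normal, and its covariance with $(X_i,Y)$ is $\xi(\rho_d,g_d)$, where $g_d=\rho_dz_d-t_d(1-\rho_d^2)$. Let $P_i$ be the model with $\rho_d=t_d=0$. Let $P_0$ be the null model in which $z_d=0$ as well.

*Step 2: the parameters.* Fix $c_1\in(0,1/8]$ with $24c_1^2<1-2r_0$. Put $c_2=c_1^2/(6K)$ and $\zeta=c_2\min(1,\Delta)/8$.

If $\Delta_1\ge\Delta/2$, take $m=k-1$ and
$$t_1=c_1\sqrt m\lambda_1,\quad t_2=0,\quad\rho_1=\zeta c_1\min(\sqrt m\lambda_1,\sqrt m\lambda_2+h),\quad\rho_2=\zeta c_1\sqrt m\lambda_2.$$
Then $\beta_2$ is 1-sparse and $\delta$ is $k$-sparse. Since $m\ge k/2$, we have $\rho_1t_1\ge\zeta c_1^2\lambda_1\Delta_1/2$.

Otherwise take $m=\min(s-1,\lfloor n_2/L\rfloor)$ and
$$t_1=t_2=c_1\sqrt m\lambda_2,\quad\rho_1=\zeta c_1\min(h/K,\sqrt m\lambda_1),\quad\rho_2=0.$$
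Then $\beta_2$ is $s$-sparse and $\delta$ is 1-sparse. We have $\sqrt m\lambda_2\ge a/2$ and $m\lambda_2\ge\frac12\min(s\lambda_2,1/\lambda_2)\ge\Delta_2/(2K)$. Hence $\rho_1t_1\ge\zeta c_1^2\lambda_1\Delta_2/(2K)$.

In both cases, eventually, $m\le p^{r_0}$, $|\rho_1-\rho_2|\le h$, $\rho_d\le\zeta$, $\rho_2t_2=0$, and
$$\rho_d,t_d\le c_1\min(1,\sqrt m\lambda_d).\tag{5.7}$$
So $P_{i,\xi}\in\mathcal P$, with $\delta_i=z_1-z_2+\rho_1t_1$ and $\theta_i\le\{n_*(1-\zeta^2)\}^{-1}$. Using $n_*\ge n_1/2$ and the choice of $\zeta$,
$$\frac{\delta_i}{(\theta_iL)^{1/2}}\ge(1-\zeta^2)(c'+c_2\zeta\Delta)\ge c'-2\zeta^2+\frac{c_2\zeta\Delta}2\ge c'+\frac{c_2^2}{32}\min(\Delta,\Delta^2).$$
Thus $P_{i,\xi}\in\mathcal U(c_n)$ with $c_0=c_2^2/32$.

*Step 3: the direction is undetectable.* Let $\bar P_i$ be the uniform mixture of $P_{i,\xi}$ over $\xi$. Whiten the pair $(X_i,Y)$. Its covariance with $X_{J_1}$ becomes $\xi w_d^\top$, where
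$$|w_d|_2^2\le\frac{\rho_d^2+g_d^2}{1-|z_d|}\le3(\rho_d^2+t_d^2).$$
For symmetric $E,E'$ of norm less than one, the likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ have inner product $\det(I-EE')^{-1/2}$ under $N(0,I)$. For two directions $\xi,\xi'$, one observation from sample $d$ therefore contributes
$$(1-|w_d|_2^2\,\xi^\top\xi')^{-1}\le\exp(2|w_d|_2^2\,\xi^\top\xi').$$
For independent uniform directions, $H=m\xi^\top\xi'$ is hypergeometric. Its moment generating function is at most that of the Binomial$(m,m/|J_1|)$ law (Hoeffding (1963), Theorem 4). By (5.7), $\sum_dn_d|w_d|_2^2\le12c_1^2mL$. Consequently
$$1+\chi^2(\bar P_i,P_i)\le\mathbb E\,p^{24c_1^2H}\le\exp(2m^2p^{24c_1^2-1})\to1,$$
uniformly in $i$.

*Step 4: the location is undetectable.* Let $\Lambda_i=dP_i/dP_0$. Under $P_0$, given the responses, the $\Lambda_i$ are independent with mean one. Under $P_i$, an observation from sample $d$ adds $-\frac12\log(1-z_d^2)+\frac12z_d(U^2-U'^2)$ to $\log\Lambda_i$, with $U,U'$ independent standard normal. So $\log\Lambda_i$ has mean $\{1+o(1)\}c'^2L/2$ and variance $c'^2L$.

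Fix $\omega\in(c'^2/2,1)$. Truncating $\Lambda_i$ at $p^\omega$ and using conditional independence gives
$$\mathbb E_0\Big|\frac1{|J_0|}\sum_{i\in J_0}\Lambda_i-1\Big|\le\Big(\frac{p^\omega}{|J_0|}\Big)^{1/2}+2P_i(\Lambda_i>p^\omega)\to0.$$

By Steps 3 and 4, the uniform mixture of all the $P_{i,\xi}$ is at total variation distance $o(1)$ from $P_0$. The average power of $\phi_n$ over these members of $\mathcal U(c_n)$ is therefore at most $\alpha+o(1)$. ∎

### 5.5. Proof of Theorem 4

We first show that, for any $x_n\to\infty$,
$$\sup_{t\ge0:\ pG(t)\ge x_n}\Big|\frac{R_0(t)}{pG(t)}-\frac{p_0}p\Big|\to0\quad\text{in probability}.\tag{5.8}$$
Let $N(t)=\sum_{i\in\mathcal H_0\setminus D}I(|V_i|\ge t)$. If $pG(t)\ge1$, then $t\le\sqrt{2L}$, and Lemma 5 gives $\mathbb EN(t)/\{pG(t)\}=p_0/p+o(1)$ uniformly. Separating equal indices, non-neighbors and neighbors, it also gives
$$\frac{\mathrm{Var}\,N(t)}{\{pG(t)\}^2}\lesssim\frac1{pG(t)}+\nu_n+L^6p^{1-\gamma}.$$

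Fix $\varepsilon\in(0,1)$. Consider the $O(L)$ points $t_j=G^{-1}\{(1+\varepsilon)^{-j}\}$, with $t_0=0$, for which $pG(t_j)\ge x_n/4$. Over these points the last bound sums to $O(x_n^{-1}+L\nu_n+L^7p^{1-\gamma})$. This tends to zero because $L=o(n_1^{1/5})$. Apply Chebyshev's inequality at these points, use monotonicity between them, and let $\varepsilon\downarrow0$. It follows that $N(t)/\{pG(t)\}-p_0/p\to0$ in probability, uniformly on $pG(t)\ge x_n/2$.

A shift of $o(L^{-1/2})$ changes $G(t)$ by a factor $1+o(1)$ in this range. Since $W_i=W_i^\circ$ on $\mathcal H_0$, (5.5) yields (5.8) with $R_0$ restricted to $\mathcal H_0\setminus D$.

By (5.5), the remaining indices contribute at most $N_D(t)=\sum_{i\in D}I(|V_i|\ge t-\varepsilon_n\sqrt L)$, for a deterministic $\varepsilon_n\to0$. By Lemma 5 and (5.4),
$$\frac{\mathbb EN_D(t_j)}{pG(t_j)}\le p^{r-1+o(1)}.$$
Markov's inequality on the same grid, with monotonicity, shows that $N_D(t)/\{pG(t)\}\to0$ uniformly in probability. This proves (5.8).

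If $\hat\jmath\ge\ell_n$, maximality gives $R(\hat t)=\hat\jmath$, and $pG(\hat t)=\alpha\hat\jmath\ge\alpha\ell_n$. By (5.8),
$$\mathrm{FDP}=\frac{\alpha R_0(\hat t)}{pG(\hat t)}=\frac{\alpha p_0}p+o_P(1).\tag{5.9}$$
Otherwise $\hat t=\sqrt{2L}$, and $P\{R_0(\sqrt{2L})>0\}\to0$ by Theorem 1. The first assertion follows, because the FDP is bounded.

Under the signal condition, (5.6) holds for at least $2\ell_n$ indices. When $sL\ne o(n_2)$, this uses $\hat\tau_i^2\lesssim\theta_i$ and a large $c$. The expected fraction of these indices with $|V_i|>\varepsilon'\sqrt L$ is $O(1/L)$. Hence $R(\sqrt{2L})\ge\ell_n$ with probability tending to one. Since $pG(\sqrt{2L})\to0$, this forces $\hat\jmath\ge\ell_n$, and (5.9) applies. ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* **57**, 289–300.

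Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6**, 1–8.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.

Cai, T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* **108**, 265–277.

Charbonnier, C., Verzelen, N. and Villers, F. (2015). A global homogeneity test for high-dimensional linear regression. *Electron. J. Statist.* **9**, 318–382.

Cho, H., Kley, T. and Li, H. (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

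Gao, F. and Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.* **50**, 2950–2972.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476–1526.

Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased lasso. *Electron. J. Statist.* **13**, 1212–1253.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* **46**, 2593–2622.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Inf. Inference* **11**, 1389–1456.

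Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *Advances in Neural Information Processing Systems* **35**.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. Roy. Statist. Soc. B* **84**, 149–173.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* **41**, 2948–2978.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* **40**, 1637–1664.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.

Xia, Y., Cai, T. and Cai, T. T. (2018). Two-sample tests for high-dimensional linear regression with an application to detecting interactions. *Statist. Sinica* **28**, 63–92.

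Zaitsev, A. Y. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* **74**, 535–566.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. B* **76**, 217–242.

Zhu, Y. and Bradic, J. (2016). Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580.
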